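\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assum}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\artanh}{\operatorname{artanh}}

\title{Sharp Laws of Layerwise Feature Compression and Discrimination\\ Beyond Orthogonal Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Trained classifiers pull the samples of each class together one layer at a time. Wang et al.\ quantified this for deep linear networks (DLNs), assuming nearly orthonormal data and weights that are minimum-norm, balanced, and approximately low-rank. We extend their theorem to every dataset that a linear network can fit, and we derive the required properties of the weights from training. For gradient descent with small steps from any sufficiently small initialization, every zero-loss limit compresses within-class features at a geometric rate. For orthogonal initialization we prove two-sided bounds on the rate, and training reaches zero loss whenever the classifier starts smaller than the hidden layers. We also determine the geometry of the class means. At layer $l$ of $L$, their Gram matrix is $H^{1-l/L}$ up to a small relative error, where $H$ is an explicit matrix of the data. This replaces the earlier one-sided bound on discrimination by a two-sided law, whose slope can have either sign. Finally, we prove geometric compression for networks with leaky-ReLU-type activations in every hidden layer, under spectral conditions on the weights.
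\end{abstract}

\section{Introduction}

A deep classifier turns raw inputs into labels through a sequence of intermediate representations. How much each layer contributes to this transformation is a basic question about feature learning, and it bears on choices such as the depth of a network and the layer from which to transfer features.

\paragraph{Empirical results on compression and discrimination.} Late in training, the last-layer features of each class concentrate at their mean, and the means become well separated. This is known as neural collapse \cite{papyan}. The collapse builds up gradually through the network \cite{rangamani}, and He and Su \cite{hesu} found that a ratio of within-class to between-class variability drops by a roughly constant factor per layer.

\paragraph{Existing theory for DLNs.} Building on \cite{yaras}, Wang et al.\ \cite{wang} proved such a law for an $L$-layer DLN with $K$ classes of $n$ samples each. They require every entry of the data Gram matrix to be within $\theta/(nK)$ of the identity, with $\theta<1/4$. They also require the trained weights to be exactly minimum-norm, exactly balanced between hidden layers, and to have their middle singular values close to a small number $\varepsilon$. They conclude that the compression metric shrinks by a factor of order $\varepsilon^2/n^{1/L}$ per layer, and that the discrimination metric exceeds an increasing affine function of the layer index.

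\paragraph{Why go beyond orthogonal data?} Three questions remain. First, near orthonormality rules out clustered data. Even isotropic Gaussian samples satisfy it only when the dimension is at least of order $(nK)^2$. Second, the conditions on the weights are derived in \cite{wang} only for gradient flow on a square orthogonal data matrix, assuming convergence to zero loss. Third, a lower bound on the discrimination metric does not say how the metric changes from layer to layer.

\subsection{Our Contributions}

We address all three questions. The answer involves one $K\times K$ matrix $H$: the Gram matrix of the input class means after the within-class directions are projected out.

\begin{center}
\fbox{\parbox{0.88\textwidth}{\centering\emph{For any data that a DLN can fit, within-class variance \textbf{decays geometrically} at a rate set by the initialization, and the Gram matrix of the class means \textbf{follows the path} $H^{1-l/L}$.}}}
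\end{center}

\begin{itemize}
\item \emph{General data and weights.} Theorem~\ref{thm:main} allows arbitrary correlations between samples, unequal class sizes, arbitrary widths, and a small imbalance at every layer. It has no low-rank assumption. In the setting of \cite{wang} it recovers and sharpens both parts of their theorem.
\item \emph{Guarantees for training.} Theorem~\ref{thm:train} verifies our assumption for gradient flow and for gradient descent (GD) with a finite step size. With orthogonal hidden layers and a strictly smaller initial classifier, no hypothesis on the trained network remains.
\item \emph{Nonlinear networks.} Theorem~\ref{thm:nonlin} proves geometric compression for activations with slopes in $[\gamma,1]$, where $\gamma>0$. Like the theorem of \cite{wang}, it is conditional on properties of the weights.
\end{itemize}

\paragraph{Significance of our results.} Geometric compression turns out to follow from interpolation and approximate balancedness. Orthogonality of the data plays no role. Discrimination behaves differently from what the earlier bound suggests. The class means approach orthogonality from either side, so the discrimination metric can strictly \emph{decrease} with depth, even under all the assumptions of \cite{wang}.

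\paragraph{Differences and connections to the existing literature.} Two works besides \cite{wang} are closest to ours.
\begin{itemize}
\item Jacot et al.\ \cite[Theorem 3.1]{jacot} allow general data and approximate balancedness, and they study the last feature layer. At zero loss, their bound on the compression metric is linear in the imbalance $\delta$ and in the width. Ours covers every layer, is of order $\delta^{L-1}$ at the last one, and is free of the width. Their estimate on the conditioning of the last-layer means anticipates the case $l=L-1$ of our Gram matrix law.
\item Gawade et al.\ \cite{gawade} derive a geometric law from the kernel equations of Bayesian DLNs. They assume an input kernel that is invariant under permutations within and among classes. We treat gradient-based training and need no symmetry of the data.
\end{itemize}

\subsection{Notation and Paper Organization}

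\paragraph{Notation.} For a matrix $A$, the symbols $\|A\|$, $\|A\|_F$, and $A^\dagger$ stand for its operator norm, Frobenius norm, and pseudo-inverse. Its singular values are $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$, padded with zeros. We write $\preceq$ for the semidefinite order and $[L]$ for $\{1,\dots,L\}$. We set $W_{j:i}=W_j\cdots W_i$, an empty product being the identity. All projections are orthogonal.

\paragraph{Organization.} Section~\ref{sec:prelim} fixes the setting, Section~\ref{sec:main} states the results, and Section~\ref{sec:prior} reviews related work. Section~\ref{sec:exact} gives exact solutions and counterexamples, and Section~\ref{sec:concl} concludes. The proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Problem Setup}

\paragraph{Multi-class classification problem.} There are $K\ge2$ classes. Class $k$ has $n_k\ge1$ samples $x_{k,i}\in\R^d$ and the one-hot label $e_k\in\R^K$. With $N=\sum_k n_k$, the samples and labels form the columns of $X\in\R^{d\times N}$ and $Y\in\R^{K\times N}$.

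\paragraph{DLNs for classification problems.} A DLN of depth $L\ge2$ has weights $\Theta=(W_1,\dots,W_L)$, where $W_l\in\R^{d_l\times d_{l-1}}$, $d_0=d$, and $d_L=K$. Its end-to-end matrix is $M=W_{L:1}$, and its loss is
\[
\ell(\Theta)=\tfrac12\|MX-Y\|_F^2 .
\]
For $l\in[L-1]$, the \emph{imbalance} at layer $l$ is
\[
\Delta_l=W_lW_l^T-W_{l+1}^TW_{l+1},\qquad \delta_l=\|\Delta_l\|.
\]
We write $\bar\delta_l=\delta_l+\dots+\delta_{L-1}$ and $\bar\delta_L=0$.

\subsection{The Metrics of Feature Compression and Discrimination}

The features at layer $l$ are $z^l_{k,i}=W_{l:1}x_{k,i}$. Let $\mu_k^l$ be their mean over class $k$, let $\pi_k=n_k/N$, and let $\mu^l=\sum_k\pi_k\mu_k^l$. Define
\[
\Sigma_W^l=\frac1N\sum_{k,i}(z^l_{k,i}-\mu^l_k)(z^l_{k,i}-\mu^l_k)^T,\qquad
\Sigma_B^l=\sum_k\pi_k(\mu_k^l-\mu^l)(\mu_k^l-\mu^l)^T ,
\]
and abbreviate $w_l=\Tr\Sigma_W^l$ and $b_l=\Tr\Sigma_B^l$. Let $G_l$ be the Gram matrix of $\mu_1^l,\dots,\mu_K^l$. Then $b_l=\Tr(JG_l)$, where $J=\diag(\pi)-\pi\pi^T\succeq0$.

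\begin{definition}[\cite{wang}]
The compression and discrimination metrics at layer $l$ are
\[
C_l=\frac{w_l}{b_l},\qquad D_l=\mathcal D(G_l),\qquad\text{where}\quad
\mathcal D(G)=1-\max_{k\ne k'}\frac{G_{kk'}}{\sqrt{G_{kk}G_{k'k'}}}.
\]
\end{definition}

\section{Main Results}\label{sec:main}

\subsection{Main Theorem}

\begin{assum}\label{as:data}
Some linear map sends $X$ to $Y$, and $w_0>0$.
\end{assum}

\paragraph{Discussion on Assumption~\ref{as:data}.} The first condition is necessary for zero loss, and it holds whenever the samples are linearly independent. The second only excludes data that are already collapsed. Together they force $d>K$.

The minimum-norm interpolant $M_\star=YX^\dagger$ has rank $K$, and we define
\[
H=(M_\star M_\star^T)^{-1}.
\]
The range of $X$ is the orthogonal sum of the row space of $M_\star$ and the range of $\Sigma_W^0$. Projecting the input class means onto the first summand gives the columns of $M_\star^\dagger$, whose Gram matrix is $H$. In particular, $H\preceq G_0$. Our bounds use the quantities
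\[
\lambda_-=\sigma_K(M_\star)^{2/L},\quad \lambda_+=\sigma_1(M_\star)^{2/L},\quad
\kappa=\Big(\frac{\lambda_+}{\lambda_-}\Big)^{L},\quad \chi=\|H^{-1/2}G_0H^{-1/2}\|,\quad
\tau=\frac{1}{w_0}\sum_{i=1}^K\sigma_i(\Sigma_W^0).
\]
Here $\kappa$ is the condition number of $H$, we have $\chi\ge1$, and $\tau$ is the share of the within-class variance in its top $K$ directions. Finally, put
\[
p_l=1-\frac lL,\qquad H_0=G_0,\qquad H_l=H^{p_l}\ \ (l\ge1),\qquad
\lambda_l=\frac{\Tr(JH_{l+1})}{\Tr(JH_l)} .
\]
The spectrum of $H^{-1/L}$ lies in $[\lambda_-,\lambda_+]$, and $H\preceq G_0\preceq\chi H$. Therefore
\begin{equation}\label{eq:lambda}
\lambda_-/\chi\le\lambda_0\le\lambda_+,\qquad \lambda_-\le\lambda_l\le\lambda_+=\kappa^{1/L}\lambda_-\quad(l\ge1).
\end{equation}
None of these quantities depends on the weights.

\begin{assum}\label{as:weights}
For some $\delta\ge0$, the weights satisfy
\[
\text{(i) } MX=Y;\qquad \text{(ii) } \delta_1+\dots+\delta_{L-1}\le\delta;\qquad
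\text{(iii) } \|M-M_\star\|\le\sqrt\delta\,\|W_{L:2}\|.
\]
\end{assum}

Section~\ref{sec:train} shows that training produces such weights.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:data} and~\ref{as:weights} hold and that
\begin{equation}\label{eq:eta}
\eta:=(L\kappa+\chi)\,\frac{\delta}{\lambda_-}\le\frac1{10}.
\end{equation}
Let $c=(1+4\eta)/(1-4\eta)$, and for $l\in[L-1]$ let
\[
r_l^-=(1-\tau)\,\sigma_{d-K}^2(W_1)-\sum_{j<l}\delta_j,\qquad
r_l^+=\min\big\{\bar\delta_l,\ (1+\eta)\,\sigma_{K+1}^2(W_l)\big\}.
\]
(i) \emph{Progressive within-class compression.} For $l=0,\dots,L-2$,
\begin{equation}\label{eq:comp}
\frac{r_{l+1}^-}{c\,\lambda_l}\,C_l\ \le\ C_{l+1}\ \le\ \frac{c\,r_{l+1}^+}{\lambda_l}\,C_l\ \le\ \frac14\,C_l .
\end{equation}
(ii) \emph{Progressive between-class discrimination.} For $l\in[L-1]$,
\begin{equation}\label{eq:gram}
(1-4\eta)\,H^{1-l/L}\preceq G_l\preceq(1+4\eta)\,H^{1-l/L}.
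\end{equation}
Consequently $|D_l-\mathcal D(H^{1-l/L})|\le8\eta$. Moreover, with $m=\max_{k\ne k'}(\log H)_{kk'}$,
\begin{align}
|D_l-1|&\le\tanh\Big(\Big(1-\frac lL\Big)\frac{\log\kappa}{2}\Big)+8\eta,\label{eq:tanh}\\
\Big|D_l-1+\Big(1-\frac lL\Big)m\Big|&\le\Big(1-\frac lL\Big)^2\log^2\kappa+8\eta.\label{eq:slope}
\end{align}
\end{theorem}

The proof is in Appendices~\ref{app:weights}--\ref{app:main}. We now discuss its implications.

\paragraph{Comparison with the theorem of Wang et al.} Under the hypotheses of \cite[Theorem 1]{wang}, we have $n_k=n$, and the spectrum of $X^TX$ lies in $[1-\theta,1+\theta]$ with $\theta<1/4$. The same interval then contains the spectra of $nH=n(Y(X^TX)^{-1}Y^T)^{-1}$ and $nG_0$, and the $N-K$ nonzero eigenvalues of $N\Sigma_W^0$. Hence
\[
\kappa,\chi\le\frac{1+\theta}{1-\theta}\le\frac53,\qquad \tau\le\frac5{3(n-1)},\qquad
\Big(\frac n{1+\theta}\Big)^{1/L}\le\lambda_-\le\lambda_+\le\Big(\frac n{1-\theta}\Big)^{1/L}.
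\]
Their weights have $M=M_\star$, $\delta_1=\dots=\delta_{L-2}=0$, and $\|\Delta_{L-1}\|_F\le\delta\le\min\{1,(2n)^{1/L}/(30L^2)\}$. So Assumption~\ref{as:weights} holds, and
\[
\eta\le\frac{(L+1)\,2.5^{1/L}}{18L^2}<\frac1{10}.
\]
Also $\eta=O(n^{-1/L})$ for fixed $L$. Their low-rank condition places $\sigma_i(W_l)$ in $[\varepsilon-\rho,\varepsilon]$ for $K<i\le d-K$, with $\rho\le\varepsilon/(2L\sqrt n)$. Theorem~\ref{thm:main} therefore gives
\[
\frac{C_{l+1}}{C_l}=\big(1+O(n^{-1/L})\big)\frac{\varepsilon^2}{\lambda_l},\qquad
|D_l-1|\le\Big(1-\frac lL\Big)\artanh\theta+O(n^{-1/L}).
\]
The first formula is asymptotically exact, whereas the two compression bounds of \cite{wang} differ by a factor of at least $4^{1/L}$. The second strengthens their bound $1-D_l\le32(\theta+4\delta)(2-\frac{l+1}L)+n^{-\Omega(1)}$, which is trivial once $\theta\ge1/32$. In addition, \eqref{eq:slope} shows that $D_l$ is within $O(\theta^2+\eta)$ of a line of slope $m/L$.

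\paragraph{What is linear in the layer index.} For general data, the quantity that moves linearly is the matrix logarithm $\log H^{p_l}=p_l\log H$. The metric $D_l$ is a nonlinear function of it, which is approximately affine when $H$ is well conditioned.

\paragraph{Approximate interpolation.} The bound $w_l\le\bar\delta_l w_{l-1}$ needs only $MX=Y$, and it is stable under training error. Whenever $M$ has rank $K$, Lemma~\ref{lem:within} gives
\begin{equation}\label{eq:approx}
\sqrt{w_l}\le\sqrt{\bar\delta_1\cdots\bar\delta_l\,w_0}+\|W_{l:1}M^\dagger\|\sqrt{2\ell(\Theta)/N},\qquad l\in[L-1].
\end{equation}

\subsection{Discussions on Assumption~\ref{as:weights}}\label{sec:train}

We consider gradient flow, $\dot\Theta=-\nabla\ell(\Theta)$, and GD, $\Theta(t+1)=\Theta(t)-s\nabla\ell(\Theta(t))$. An \emph{orthogonal initialization} with scale $\xi>0$ and ratio $\alpha\in[0,1]$ is one with
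\begin{equation}\label{eq:init}
d_l=d,\quad W_l(0)^TW_l(0)=\xi^2I\quad(l\in[L-1]),\qquad \|W_L(0)\|=\alpha\xi .
\end{equation}
The initialization of \cite{wang} has $\alpha=1$.

\begin{theorem}\label{thm:train}
Suppose that Assumption~\ref{as:data} holds and that $\|W_l(0)\|\le\xi$ for all $l\in[L]$. Either run gradient flow and set $\zeta=0$, or fix $\zeta\in(0,1]$ and run GD with $0<s\le s_0$. Here $s_0>0$ depends only on the data, the architecture, $\xi$, and $\zeta$.

\noindent(i) \emph{Arbitrary initialization.} The trajectory is bounded. Each of its limit points with zero loss satisfies Assumption~\ref{as:weights} with $\delta=L\xi^2$.

\noindent(ii) \emph{Orthogonal initialization.} Under \eqref{eq:init}, each such point satisfies Assumption~\ref{as:weights} with $\delta=(1+\zeta)\xi^2$, and
\begin{equation}\label{eq:two}
(1-\alpha^2\tau-2\zeta)\,\xi^2\,w_{l-1}\le w_l\le(1+\zeta)\,\xi^2\,w_{l-1},\qquad l\in[L-1].
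\end{equation}
If this $\delta$ satisfies \eqref{eq:eta}, then Theorem~\ref{thm:main} applies, and for $l=0,\dots,L-2$,
\begin{equation}\label{eq:rate}
\frac{1-\alpha^2\tau-2\zeta}{c}\cdot\frac{\xi^2}{\lambda_l}\,C_l\ \le\ C_{l+1}\ \le\ c\,(1+\zeta)\,\frac{\xi^2}{\lambda_l}\,C_l .
\end{equation}
(iii) \emph{Convergence.} Under \eqref{eq:init} with $\alpha^2+\zeta<1$, the loss tends to zero exponentially fast and the weights converge.
\end{theorem}

The proof is in Appendix~\ref{app:train}. For any fixed dataset, \eqref{eq:eta} holds once $\xi$ is small, and the threshold does not involve the width. By comparison, the route through \cite[Proposition 1]{wang} has $\delta=\xi^2\sqrt{d-K}$ and so needs $\xi=O(d^{-1/4})$. Part (i) covers small Gaussian and uniform initializations. The bounds \eqref{eq:two} hold at every scale $\xi$. Part (iii) is false at $\alpha=1$, as Section~\ref{sec:exact} shows.

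\subsection{From Linear to Nonlinear Networks}

Now let $z^0=x$ and $z^l=\phi(W_lz^{l-1}+a_l)$ for $l\in[L-1]$, with output $W_Lz^{L-1}+a_L$ and arbitrary biases $a_l$. The activation acts entrywise and satisfies
\begin{equation}\label{eq:act}
0<\gamma\le\frac{\phi(u)-\phi(v)}{u-v}\le1\qquad(u\ne v).
\end{equation}
Leaky ReLU is an example. The metrics are defined from these features as before.

\begin{assum}\label{as:nonlin}
For some $\sigma>0$ and $0\le\varepsilon\le\gamma^{3/2}\sigma/16$, every layer has $\sigma_K(W_l)\ge\sigma$ and $\sigma_{K+1}(W_l)\le\varepsilon$. Moreover,
\[
\|U_l(I-V_{l+1})\|\le\sqrt\gamma/2,\qquad l\in[L-1],
\]
where $U_l$ and $V_l$ project onto the top $K$ left and right singular subspaces of $W_l$.
\end{assum}

This permits a constant angle between consecutive layers. It follows from approximate balancedness: if $\sigma_K(W_l)\ge\sigma$ for all $l$ and $\bar\delta_1\le\gamma^3\sigma^2/256$, then it holds with $\varepsilon^2=\bar\delta_1$ (Appendix~\ref{app:nonlin}).

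\begin{theorem}\label{thm:nonlin}
Suppose that \eqref{eq:act} and Assumption~\ref{as:nonlin} hold and that the network maps each $x_{k,i}$ to $e_k$. Then $w_l\le16\varepsilon^2w_{l-1}$ for all $l\in[L-1]$. Suppose also that $\Sigma=\Sigma_W^0+\Sigma_B^0$ satisfies
\begin{equation}\label{eq:first}
\gamma\Tr(W_1\Sigma W_1^T)>16\varepsilon^2\Tr\Sigma .
\end{equation}
Then $b_{l+1}\ge\gamma^3\sigma^2b_l/16$ for $l\in[L-2]$. Hence, whenever $b_l>0$,
\[
C_{l+1}\le\frac{256\,\varepsilon^2}{\gamma^3\sigma^2}\,C_l .
\]
\end{theorem}

The constants do not depend on the depth or the width. Since $\phi$ is $1$-Lipschitz and the outputs have total variance $\Tr J$, we have $\Tr(W_1\Sigma W_1^T)\ge\Tr J/\prod_{l\ge2}\|W_l\|^2$. Thus \eqref{eq:first} holds when $\varepsilon$ is small relative to the data and the norms of the weights. We do not claim that training a nonlinear network enforces Assumption~\ref{as:nonlin}.

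\section{Relationship to Prior Arts}\label{sec:prior}

\paragraph{Hierarchical feature learning in deep networks.} When the input features are free variables, collapse at intermediate layers is optimal in several models \cite{dang,sukenik}. These models do not give a rate for a fixed dataset. Yang et al.\ \cite{yang} study exact solutions for the geometry of representations of structured data. For nonlinear networks with weight decay, Zangrando et al.\ \cite{zangrando} show that small within-class variance makes stationary weights nearly low-rank. Theorem~\ref{thm:nonlin} runs in the opposite direction. Low-rank training dynamics with smooth activations are studied in \cite{xu}.

\paragraph{Learning dynamics and implicit bias of GD.} Our optimization arguments adapt known ideas. Conservation of $\Delta_l$ is from \cite{ach,du}. Its drift under GD is controlled in \cite{du,ji,nguegnang}, and products of nearly balanced matrices are compared with matrix powers in \cite{acgh}. When $\delta=0$, the law \eqref{eq:gram} is a direct consequence of the identities in \cite{ach}. Definite imbalance is used to prove convergence in \cite{wu,yun,min}. The observation that $W_1$ does not move off the span of the data underlies approximate minimum-norm results such as \cite{chatterji}. Two-layer solutions with scalar imbalance appear in \cite{domine}.

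The main new step is a backward induction on the kernel of the remaining layers (Lemma~\ref{lem:kernel}). It takes the place of the invariant-subspace theorem of \cite{yaras}, which requires whitened data, and it also controls the error in the class means. Its nonlinear version is an invariant-cone argument of the kind used in hyperbolic dynamics \cite{katok}.

\section{Exact Solutions and Sharpness}\label{sec:exact}

When the classifier starts at zero, both metrics have closed forms at every scale.

\begin{proposition}\label{prop:exact}
Under Assumption~\ref{as:data}, run gradient flow from \eqref{eq:init} with $\alpha=0$ and any $\xi>0$. Let $\psi:[0,\infty)\to[\xi^2,\infty)$ be the inverse of the increasing function $y\mapsto y^{L-1}(y-\xi^2)$. The limit has $M=M_\star$ and $W_1^TW_1=\psi(M_\star^TM_\star)$. For $0\le l\le L-1$,
\[
w_l=\xi^{2l}w_0,\qquad G_l=H\,\psi(H^{-1})^l+\xi^{2l}(G_0-H).
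\]
\end{proposition}

The proof is in Appendix~\ref{app:exact}.

\paragraph{Discrimination can decrease.} Take $K=2$, $n_1=n_2=n\ge3$, $d=N$, and $|\beta|<1$. Choose unit samples that are orthogonal within each class and have inner product $\beta/n$ across classes. Then
\[
G_0=H=\frac1n\begin{pmatrix}1&\beta\\ \beta&1\end{pmatrix}.
\]
By Proposition~\ref{prop:exact}, $G_l$ has eigenvectors $(1,\pm1)$ with eigenvalues $g_\pm=\frac{1\pm\beta}n\,\psi(\frac n{1\pm\beta})^l$. Since $1-D_l=(g_+-g_-)/(g_++g_-)$, we get
\[
\artanh(1-D_l)=\artanh\beta-\frac l2\log\frac{\psi(n/(1-\beta))}{\psi(n/(1+\beta))}.
\]
So $D_l$ strictly increases if $\beta>0$ and strictly decreases if $\beta<0$. For $-1/8<\beta<0$ and small $\xi$, all hypotheses of \cite[Theorem 1]{wang} hold, with $\theta=2|\beta|$, $\varepsilon=\xi$, $\rho=0$, and $\delta=\xi^2\sqrt d$. This does not contradict their lower bound, but it shows that the bound cannot be read as growth of $D_l$.

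\paragraph{The factor $\bar\delta_l$ is attained.} Given any $\delta_1,\dots,\delta_{L-1}\ge0$, take the samples $(e_k,\pm1)\in\R^{K+1}$. Let $W_l=\diag(I_K,\bar\delta_l^{1/2})$ for $l<L$ and $W_L=[I_K\ 0]$. This network interpolates, has the prescribed imbalances, and satisfies $w_l=\bar\delta_lw_{l-1}$.

\paragraph{Convergence can fail at $\alpha=1$.} Let $X=I$, $n_k=n$, and $Q=Y^T/\sqrt n$. Set $W_l=\xi(I-QQ^T)+yQQ^T$ for $l<L$ and $W_L=-yQ^T$. Substitution shows that these weights follow gradient flow when $\dot y=-y^{L-1}(y^L+\sqrt n)$. With $y(0)=\xi$, they satisfy \eqref{eq:init} with $\alpha=1$, yet $y\to0$ and $M\to0$.

\paragraph{Theorem~\ref{thm:nonlin} needs $\gamma>0$.} Let $\phi$ be the ReLU, $K=d=2$, $L\ge3$, and $W_l=I$ for all $l$. Let $a_{L-1}=-(1,1)^T$, and let the other biases vanish. Give class $k$ the samples $2e_k$ and $2e_k+e_{3-k}$. The network interpolates, its layers are perfectly aligned, and $\varepsilon=0$. However, $w_1=w_0>0$.

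\section{Conclusion}\label{sec:concl}

We proved geometric compression in DLNs for every dataset they can fit, identified the rate under orthogonal initialization, and showed that the Gram matrix of the class means follows $H^{1-l/L}$. We also extended geometric compression to a class of nonlinear networks. Two problems are left open. For non-orthogonal initialization, our training guarantee assumes that zero loss is reached, and we have no matching lower bound on the rate. For nonlinear networks, it remains to decide when training produces the weights of Assumption~\ref{as:nonlin}.

\appendix

\section{Proofs of Main Results}

For $0\le l\le L$, let
\[
R_l=W_{L:l+1},\qquad P_l=R_lR_l^T,\qquad S=W_LW_L^T,\qquad B=\max_{j}\|W_j\|^2 .
\]
Thus $R_0=M$ and $R_L=I_K$. Let $\Pi_l$ be the projection onto $\ker R_l$, and let $\Pi_\perp=I-XX^\dagger$. If $MX=Y$, then $M_\star=MXX^\dagger$, so
\begin{equation}\label{eq:split}
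M-M_\star=M\Pi_\perp,\qquad MM^T=H^{-1}+(M-M_\star)(M-M_\star)^T .
\end{equation}
The standard matrix inequalities that we use are stated in Appendix~\ref{app:aux}.

\subsection{Properties of Weight Matrices}\label{app:weights}

The first lemma says that a vector which the remaining layers annihilate is contracted by the very next layer.

\begin{lemma}\label{lem:kernel}
Let $l\in[L]$, let $u\in\ker R_{l-1}$, and put $v=W_lu$. Then
\[
\|W_l^Tv\|^2\le\bar\delta_l\|v\|^2\qquad\text{and}\qquad\|v\|^2\le\bar\delta_l\|u\|^2 .
\]
\end{lemma}

\begin{proof}
We use backward induction on $l$. For $l=L$ we have $v=0$. For $l<L$ we have $v\in\ker R_l$, so $\|W_{l+1}v\|^2\le\bar\delta_{l+1}\|v\|^2$. Hence
\[
\|W_l^Tv\|^2=\|W_{l+1}v\|^2+v^T\Delta_lv\le\bar\delta_l\|v\|^2 .
\]
Then $\|v\|^2=\langle W_l^Tv,u\rangle\le\bar\delta_l^{1/2}\|v\|\|u\|$, which is the second claim.
\end{proof}

Next we compare $P_l$ with powers of $S$, in the manner of \cite{acgh}.

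\begin{lemma}\label{lem:power}
Suppose that $\bar\delta_1\le\delta$, and let $E_l=W_lW_l^TR_l^T-R_l^TS$ for $l\in[L]$.

\noindent(i) $|\sigma_i^2(W_l)-\sigma_i^2(W_{l+1})|\le\delta_l$ for all $i$ and all $l\in[L-1]$.

\noindent(ii) $\|E_l\|\le\delta B^{(L-l)/2}$ for $l\in[L]$, and $\|P_l-S^{L-l}\|\le(L-1)\delta B^{L-l-1}$ for $0\le l<L$.

\noindent(iii) If $\|M\|^2\le\lambda^L+\delta B^{L-1}$ for some $\lambda\ge0$, then $B^{L-1}(B-2L\delta)\le\lambda^L$.
\end{lemma}

\begin{proof}
Part (i) is Weyl's inequality.

For (ii), we have $E_L=0$ and $E_l=\Delta_lR_l^T+W_{l+1}^TE_{l+1}$. Backward induction gives $\|E_l\|\le\bar\delta_lB^{(L-l)/2}$. Also $P_{i-1}-P_iS=R_iE_i$, and this has norm at most $\delta B^{L-i}$. Since $P_{L-1}=S$,
\[
P_l-S^{L-l}=\sum_{i=l+1}^{L-1}(P_{i-1}-P_iS)\,S^{i-1-l}.
\]
Each term has norm at most $\delta B^{L-l-1}$.

For (iii), we may assume that $B>\delta$. By (i), $\|S\|\ge B-\delta$. Bernoulli's inequality and (ii) with $l=0$ give
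\[
B^L-L\delta B^{L-1}\le\|S\|^L\le\|M\|^2+(L-1)\delta B^{L-1}\le\lambda^L+L\delta B^{L-1}.\qedhere
\]
\end{proof}

Under the hypotheses of Theorem~\ref{thm:main}, write $q=\delta/\lambda_-$ and $\omega=\frac54L\kappa q$. Since $L\ge2$ and $\kappa,\chi\ge1$, condition \eqref{eq:eta} implies
\[
q\le\eta/3\le1/30,\qquad \kappa q\le1/20,\qquad \omega\le1/8 .
\]

\begin{lemma}\label{lem:P}
Under the hypotheses of Theorem~\ref{thm:main}, we have $B^L\le\frac54\kappa\lambda_-^L$ and $\sigma_K^2(W_l)\ge\frac45\lambda_-$ for all $l\in[L]$. Moreover, for $0\le l<L$,
\begin{equation}\label{eq:Pinv}
(1-2\omega)H^{p_l}\preceq P_l^{-1}\preceq\big(1+\tfrac83\omega\big)H^{p_l}\preceq\tfrac43H^{p_l}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:split} and Assumption~\ref{as:weights}(iii), $\|P_0-H^{-1}\|\le\delta B^{L-1}$. So Lemma~\ref{lem:power}(iii) applies with $\lambda=\lambda_+$. If $B>\lambda_+$, then $2L\delta\le B/5$. In every case, therefore, $B^L\le\frac54\lambda_+^L=\frac54\kappa\lambda_-^L$. It follows that
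\begin{equation}\label{eq:err}
L\delta B^{j-1}I\preceq\omega\lambda_-^jI\preceq\omega H^{-j/L},\qquad j\in[L].
\end{equation}
Lemma~\ref{lem:power}(ii) gives $\|S^L-H^{-1}\|\le L\delta B^{L-1}$. By \eqref{eq:err}, $(1-\omega)H^{-1}\preceq S^L\preceq(1+\omega)H^{-1}$. The L\"owner--Heinz inequality with exponent $p_l$ yields
\begin{equation}\label{eq:S}
(1-\omega)H^{-p_l}\preceq S^{L-l}\preceq(1+\omega)H^{-p_l}.
\end{equation}
Using Lemma~\ref{lem:power}(ii) and \eqref{eq:err} with $j=L-l$, we get $(1-2\omega)H^{-p_l}\preceq P_l\preceq(1+2\omega)H^{-p_l}$. Inverting and using $\omega\le1/8$ proves \eqref{eq:Pinv}. Finally, \eqref{eq:S} with $l=L-1$ and Lemma~\ref{lem:power}(i) give $\sigma_K^2(W_l)\ge(1-\omega-q)\lambda_-\ge\frac45\lambda_-$.
\end{proof}

\subsection{Analysis of Progressive Within-Class Compression}

\begin{lemma}\label{lem:within}
(i) If $M$ has rank $K$, then \eqref{eq:approx} holds. If $MX=Y$, then $w_l\le\bar\delta_lw_{l-1}$ for $l\in[L-1]$.

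\noindent(ii) If $w_1\ge rw_0$ for a real number $r$, then $w_l\ge(r-\sum_{j<l}\delta_j)\,w_{l-1}$ for $l\in[L-1]$.

\noindent(iii) Under the hypotheses of Theorem~\ref{thm:main}, $r_l^-w_{l-1}\le w_l\le r_l^+w_{l-1}$ for $l\in[L-1]$.
\end{lemma}

\begin{proof}
Let $T_l$ have the columns $(z_{k,i}^l-\mu_k^l)/\sqrt N$. Then $T_l=W_lT_{l-1}$ and $w_l=\|T_l\|_F^2$.

(i) Centering within classes is a projection that annihilates $Y$. Hence $\|MT_0\|_F^2\le2\ell(\Theta)/N$. Write $T_0=\Pi_0T_0+M^\dagger MT_0$ and apply Lemma~\ref{lem:kernel} repeatedly to the columns of the first term. This gives \eqref{eq:approx}. If $MX=Y$, the columns of $T_{l-1}$ lie in $\ker R_{l-1}$, and Lemma~\ref{lem:kernel} applies to each of them.

(ii) For $l\in[L-2]$, the Cauchy--Schwarz inequality gives
\[
w_l^2=\langle W_l^TT_l,T_{l-1}\rangle^2\le\|W_l^TT_l\|_F^2\,w_{l-1}\le(w_{l+1}+\delta_lw_l)\,w_{l-1}.
\]
So $w_l\ge r'w_{l-1}$ implies $w_{l+1}\ge(r'-\delta_l)w_l$. This is also true if $w_{l-1}=0$, because then $w_l=0$. The claim follows by induction.

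(iii) Let $\Pi$ project onto $K$ orthonormal eigenvectors of $W_1^TW_1$ with the smallest eigenvalues. Then $W_1^TW_1\succeq\sigma_{d-K}^2(W_1)(I-\Pi)$, and Ky Fan's inequality gives $\Tr(\Pi\Sigma_W^0)\le\tau w_0$. Thus $w_1\ge(1-\tau)\sigma_{d-K}^2(W_1)w_0$, and (ii) gives the lower bound.

For the upper bound, let $u$ be a column of $T_{l-1}$ and let $v=W_lu$. Let $U_l$ project onto the top $K$ left singular subspace of $W_l$. By Lemmas~\ref{lem:kernel} and~\ref{lem:P},
\[
\|U_lv\|^2\le\frac{\|W_l^Tv\|^2}{\sigma_K^2(W_l)}\le\frac54\,q\,\|v\|^2\le\frac\eta2\|v\|^2 .
\]
Since $\|(I-U_l)v\|\le\sigma_{K+1}(W_l)\|u\|$, we get $\|v\|^2\le(1+\eta)\sigma_{K+1}^2(W_l)\|u\|^2$. Sum over the columns and combine with (i).
\end{proof}

\subsection{Analysis of Progressive Between-Class Discrimination}

The class means split into a part determined by the later layers and a part in the kernel of those layers. Lemma~\ref{lem:P} controls the first part, and Lemma~\ref{lem:kernel} controls the second.

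\begin{lemma}\label{lem:gram}
Under the hypotheses of Theorem~\ref{thm:main}, the bounds \eqref{eq:gram} hold.
\end{lemma}

\begin{proof}
Let $Z_l=[\mu_1^l,\dots,\mu_K^l]$ and $F_l=\Pi_lZ_l$. Interpolation gives $R_lZ_l=I_K$. Hence
\begin{equation}\label{eq:ZG}
Z_l=R_l^TP_l^{-1}+F_l,\qquad G_l=P_l^{-1}+F_l^TF_l .
\end{equation}
Fix $l\in[L-1]$. We have $Z_l=W_lZ_{l-1}$ and $\Pi_lR_l^T=0$, and the columns of $W_lF_{l-1}$ lie in $\ker R_l$. Therefore
\begin{equation}\label{eq:F}
F_l=W_lF_{l-1}+\Pi_lW_lW_l^TR_l^TP_{l-1}^{-1}=W_lF_{l-1}+\Pi_lE_lP_{l-1}^{-1}.
\end{equation}
Set $\nu_l=\|F_lH^{-p_l/2}\|$. Since $F_0^TF_0\preceq G_0$, we have $\nu_0\le\sqrt\chi$. We bound the two terms of \eqref{eq:F}. By Lemma~\ref{lem:kernel} and $\|H^{1/L}\|=1/\lambda_-$,
\[
\|W_lF_{l-1}H^{-p_l/2}\|\le\sqrt\delta\,\nu_{l-1}\|H^{1/(2L)}\|=\sqrt q\,\nu_{l-1}.
\]
By Lemmas~\ref{lem:power} and~\ref{lem:P},
\[
\|E_l\|^2\le\tfrac54\kappa\delta^2\lambda_-^{L-l},\qquad
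\|P_{l-1}^{-1/2}\|^2\le\tfrac43\lambda_-^{-(L-l+1)},\qquad
\|P_{l-1}^{-1/2}H^{-p_l/2}\|^2\le\tfrac43\lambda_-^{-1}.
\]
Multiplying these and using $\kappa q\le1/20$ gives $\|E_lP_{l-1}^{-1}H^{-p_l/2}\|^2\le\frac{20}9\kappa q^2\le q/9$. Thus
\[
\nu_l\le\sqrt q\,\big(\nu_{l-1}+\tfrac13\big).
\]
If $\nu_{l-1}\le\sqrt\chi$, then $\nu_l^2\le\frac{16}9\chi q\le\chi$. By induction, $\nu_l^2\le2\chi q$ for all $l\in[L-1]$. Now \eqref{eq:ZG} and \eqref{eq:Pinv} yield
\[
\big(1-\tfrac52L\kappa q\big)H^{p_l}\preceq G_l\preceq\big(1+\tfrac{10}3L\kappa q+2\chi q\big)H^{p_l}.
\]
This implies \eqref{eq:gram}, since $\eta=(L\kappa+\chi)q$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We have $b_0=\Tr(JH_0)$. For $l\in[L-1]$, Lemma~\ref{lem:gram} gives $|b_l/\Tr(JH_l)-1|\le4\eta$. Therefore
\begin{equation}\label{eq:b}
\lambda_l/c\le b_{l+1}/b_l\le c\,\lambda_l,\qquad l=0,\dots,L-2.
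\end{equation}
Together with Lemma~\ref{lem:within}(iii), this proves the first two inequalities of \eqref{eq:comp}. For the third, \eqref{eq:lambda} gives $c\,r_{l+1}^+/\lambda_l\le c\chi q\le c\eta\le7/30$.

For part (ii), \eqref{eq:gram} is Lemma~\ref{lem:gram}, and Lemma~\ref{lem:cos}(i) gives $|D_l-\mathcal D(H^{p_l})|\le8\eta$. Applying Lemma~\ref{lem:cos}(ii) to $H^{p_l}$ with $y=\frac12p_l\log\kappa$ proves \eqref{eq:tanh} and \eqref{eq:slope}.\qed

\subsection{Proof of Theorem~\ref{thm:train}}\label{app:train}

\paragraph{Invariants.} The gradient with respect to $W_l$ is $\nabla_l=R_l^T(MX-Y)X^TW_{l-1:1}^T$. It satisfies
\[
\nabla_1\Pi_\perp=0,\qquad\nabla_lW_l^T=W_{l+1}^T\nabla_{l+1}.
\]
So $W_1\Pi_\perp$ is constant under both dynamics. Gradient flow conserves each $\Delta_l$, and a GD step changes $\Delta_l$ by $s^2(\nabla_l\nabla_l^T-\nabla_{l+1}^T\nabla_{l+1})$. Also $\|\Delta_l(0)\|\le\xi^2$, because $\Delta_l(0)$ is a difference of two matrices between $0$ and $\xi^2I$.

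\paragraph{Part (i).} Let $\ell_0=\frac12(\xi^L\|X\|_F+\|Y\|_F)^2$, and define
\[
\mathcal K=\{\Theta:\ \ell(\Theta)\le\ell_0,\ \ \bar\delta_1\le L\xi^2,\ \ \|W_1\Pi_\perp\|\le\xi\}.
\]
This closed set contains $\Theta(0)$. On $\mathcal K$,
\[
\|M\|^2\le\|MXX^\dagger\|^2+\|M\Pi_\perp\|^2\le\|X^\dagger\|^2\big(\|Y\|+\sqrt{2\ell_0}\big)^2+\xi^2B^{L-1}.
\]
By Lemma~\ref{lem:power}(iii) with $\delta=L\xi^2$, the set $\mathcal K$ is compact. We claim that the trajectory stays in $\mathcal K$ and that, for all $t$,
\begin{equation}\label{eq:drift}
\sum_{l=1}^{L-1}\|\Delta_l(t)-\Delta_l(0)\|\le\zeta\xi^2 .
\end{equation}
For gradient flow this follows from the invariants and the monotonicity of the loss.

For GD, let $\Lambda$ bound the norms of $\nabla\ell$ and $\nabla^2\ell$ at all points within Euclidean distance $1$ of $\mathcal K$, and set
\[
s_0=\min\{1/\Lambda,\ \zeta\xi^2/(4\ell_0)\}.
\]
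Suppose that $\Theta(0),\dots,\Theta(t)\in\mathcal K$. The steps from these points have length at most $1$, so each lowers the loss by at least $\frac s2\|\nabla\ell\|^2$. At time $t+1$, the left side of \eqref{eq:drift} is then at most
\[
2s^2\sum_{t'\le t}\|\nabla\ell(\Theta(t'))\|^2\le4s\ell_0\le\zeta\xi^2 .
\]
Hence $\bar\delta_1\le(L-1+\zeta)\xi^2$ at time $t+1$, and $\Theta(t+1)\in\mathcal K$. This proves the claim.

Every limit point lies in $\mathcal K$ and satisfies \eqref{eq:drift}. If its loss is zero, \eqref{eq:split} gives $\|M-M_\star\|\le\xi\|W_{L:2}\|$. This proves (i).

\paragraph{Part (ii).} Under \eqref{eq:init}, $\Delta_l(0)=0$ for $l\le L-2$, and $\Delta_{L-1}(0)=\xi^2I-W_L(0)^TW_L(0)$. By \eqref{eq:drift},
\[
\bar\delta_1\le(1+\zeta)\xi^2,\qquad\sum_{l\le L-2}\delta_l\le\zeta\xi^2 .
\]
The first bound gives Assumption~\ref{as:weights}. With Lemma~\ref{lem:within}(i), it also gives the upper bound in \eqref{eq:two}.

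The top $d-K$ eigenvalues of $\Delta_{L-1}(0)$ equal $\xi^2$, and the others are at least $(1-\alpha^2)\xi^2$. Also $W_{L-1}W_{L-1}^T\succeq\Delta_{L-1}$. By Weyl's inequality, Lemma~\ref{lem:power}(i), and \eqref{eq:drift}, the following holds for $l\in[L-1]$, along the trajectory and at its limit points:
\begin{equation}\label{eq:sv}
\sigma_i^2(W_l)\ge(1-\zeta)\xi^2\quad(i\le d-K),\qquad \sigma_d^2(W_l)\ge(1-\alpha^2-\zeta)\xi^2 .
\end{equation}
Thus $W_1^TW_1\succeq\xi^2((1-\zeta)I-\alpha^2\Pi)$ for a projection $\Pi$ of rank $K$. Ky Fan's inequality gives $w_1\ge(1-\zeta-\alpha^2\tau)\xi^2w_0$. Lemma~\ref{lem:within}(ii) now gives the lower bound in \eqref{eq:two}. Combining \eqref{eq:two} with \eqref{eq:b} proves \eqref{eq:rate}.

\paragraph{Part (iii).} Since $Y=M_\star X$, we have $MX-Y=(MX-Y)X^T(X^\dagger)^T$. By \eqref{eq:sv},
\[
\|\nabla\ell\|^2\ge\|\nabla_L\|_F^2\ge2\mu\,\ell,\qquad
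\mu=\frac{\big((1-\alpha^2-\zeta)\xi^2\big)^{L-1}}{\|X^\dagger\|^2}>0 .
\]
So the loss at time $t$ is at most $e^{-2\mu t}\ell_0$ under gradient flow, and at most $e^{-s\mu t}\ell_0$ under GD. On $\mathcal K$, the formula for $\nabla_l$ gives $\|\nabla\ell\|=O(\sqrt\ell)$. The trajectory therefore has finite length and converges.\qed

\subsection{Proof of Theorem~\ref{thm:nonlin}}\label{app:nonlin}

Take a finite family of pairs of samples, each with a positive weight. Let $u_l$ be the matrix whose columns are the differences of their features at layer $l$, each multiplied by the square root of its weight. Put $h_l=W_lu_{l-1}$. Norms and inner products of these matrices are Frobenius ones.

By \eqref{eq:act}, for $l<L$ each entry of $u_l$ is the corresponding entry of $h_l$ times a number in $[\gamma,1]$. Hence
\begin{equation}\label{eq:mono}
\|u_l\|\ge\gamma\|h_l\|,\qquad
\langle u_l,h_l\rangle\ge\max\{\|u_l\|^2,\gamma\|h_l\|^2\}\ge\sqrt\gamma\,\|u_l\|\|h_l\|.
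\end{equation}
Call layer $l$ \emph{stable} if $\|h_l\|\le\frac14\sqrt\gamma\,\sigma\|u_{l-1}\|$. We claim that if layer $l+1$ is stable, where $l\in[L-1]$, then
\begin{equation}\label{eq:cone}
\|u_l\|\le4\varepsilon\|u_{l-1}\|,\qquad\|h_l\|\le\frac{4\varepsilon}{\sqrt\gamma}\|u_{l-1}\| .
\end{equation}
Since $4\varepsilon/\sqrt\gamma\le\gamma\sigma/4$, layer $l$ is then stable too.

To prove the claim, note that $\|V_{l+1}u_l\|\le\|h_{l+1}\|/\sigma\le\frac14\sqrt\gamma\|u_l\|$. By Assumption~\ref{as:nonlin},
\[
\|U_lu_l\|\le\|V_{l+1}u_l\|+\|U_l(I-V_{l+1})u_l\|\le\tfrac34\sqrt\gamma\,\|u_l\|,\qquad
\|(I-U_l)h_l\|\le\varepsilon\|u_{l-1}\| .
\]
Splitting the inner product along $U_l$ and using \eqref{eq:mono}, we obtain
\[
\langle u_l,h_l\rangle\le\tfrac34\sqrt\gamma\,\|u_l\|\|h_l\|+\varepsilon\|u_l\|\|u_{l-1}\|
\le\tfrac34\langle u_l,h_l\rangle+\varepsilon\|u_l\|\|u_{l-1}\| .
\]
Thus $\langle u_l,h_l\rangle\le4\varepsilon\|u_l\|\|u_{l-1}\|$. If $u_l\ne0$, then \eqref{eq:cone} follows from \eqref{eq:mono}. If $u_l=0$, then $h_l=0$ and \eqref{eq:cone} is trivial.

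\paragraph{Within-class variance.} Take all ordered pairs within each class, with weight $1/(2Nn_k)$ in class $k$. Then $\|u_l\|^2=w_l$. Interpolation gives $h_L=0$, so layer $L$ is stable. Hence every layer is stable, and \eqref{eq:cone} gives $w_l\le16\varepsilon^2w_{l-1}$.

\paragraph{Between-class variance.} Take all ordered pairs of samples, with weight $1/(2N^2)$. Then $\|u_l\|^2=w_l+b_l$ and $\|h_1\|^2=\Tr(W_1\Sigma W_1^T)$. If some layer $l\ge2$ were stable, then layer $2$ would be stable, and \eqref{eq:cone} with $l=1$ would contradict \eqref{eq:first}. So no such layer is stable. Put $g=\gamma^3\sigma^2/16$. By \eqref{eq:mono},
\[
w_{l+1}+b_{l+1}\ge\gamma^2\|h_{l+1}\|^2\ge g\,(w_l+b_l),\qquad l\in[L-2].
\]
Since $w_{l+1}\le16\varepsilon^2w_l\le gw_l$, we conclude that $b_{l+1}\ge gb_l$. The bound on $C_{l+1}$ follows.\qed

\paragraph{Balancedness implies Assumption~\ref{as:nonlin}.} Suppose that $\sigma_K(W_l)\ge\sigma$ for all $l$ and $\bar\delta_1\le\gamma^3\sigma^2/256$. Since $\sigma_{K+1}(W_L)=0$, Lemma~\ref{lem:power}(i) gives $\sigma_{K+1}^2(W_l)\le\bar\delta_l$. For a unit vector $v\in\ker V_{l+1}$,
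\[
\sigma^2\|U_lv\|^2\le\|W_l^Tv\|^2\le\sigma_{K+1}^2(W_{l+1})+\delta_l\le\bar\delta_1\le\gamma\sigma^2/4 .
\]

\subsection{Proof of Proposition~\ref{prop:exact}}\label{app:exact}

By Theorem~\ref{thm:train}(iii), the flow converges to an interpolant. The limit has $\Delta_l=0$ for $l\le L-2$ and $\Delta_{L-1}=\xi^2I$. Put $A=W_1^TW_1$. Induction on $l$ gives $W_l^TW_{l:1}=W_{l-1:1}A$ for $l\in[L-1]$. Hence
\[
W_{l:1}^TW_{l:1}=A^l\quad(l\le L-1),\qquad M^TM=A^{L-1}(A-\xi^2I).
\]
By \eqref{eq:sv}, $A\succeq\xi^2I$. Conservation of $W_1\Pi_\perp$ gives $\Pi_\perp(A-\xi^2I)\Pi_\perp=0$, and so $(A-\xi^2I)\Pi_\perp=0$. It follows that $M\Pi_\perp=0$. Thus $M=M_\star$ and $A=\psi(M_\star^TM_\star)$.

In particular, $A$ acts as $\xi^2I$ on $\ker M_\star$, which contains the range of $\Sigma_W^0$. So $w_l=\Tr(A^l\Sigma_W^0)=\xi^{2l}w_0$. The matrix of input class means is $Z_0=M_\star^TH+F_0$, where $M_\star F_0=0$ and $F_0^TF_0=G_0-H$. Using $A^lM_\star^T=M_\star^T\psi(H^{-1})^l$, we get
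\[
G_l=Z_0^TA^lZ_0=H\psi(H^{-1})^l+\xi^{2l}(G_0-H).
\]
This completes the proof.\qed

\section{Auxiliary Results}\label{app:aux}

We use three standard facts about symmetric matrices \cite{bhatia}.
\begin{itemize}
\item \emph{Weyl:} the $i$-th largest eigenvalues of $A$ and $A'$ differ by at most $\|A-A'\|$, and each is monotone in the order $\preceq$.
\item \emph{Ky Fan:} if $\Pi$ is a projection of rank $K$, then $\Tr(\Pi A)$ is at most the sum of the $K$ largest eigenvalues of $A$.
\item \emph{L\"owner--Heinz:} if $0\preceq A\preceq A'$ and $0<p\le1$, then $A^p\preceq(A')^p$.
\end{itemize}
In the next lemma, the first bound of (ii) is Wielandt's inequality. We include its short proof.

\begin{lemma}\label{lem:cos}
For a positive definite matrix $G$ and fixed $k\ne k'$, let $\varrho(G)=G_{kk'}/\sqrt{G_{kk}G_{k'k'}}$.

\noindent(i) If $G'$ is positive definite, $0\le y<1$, and $(1-y)G'\preceq G\preceq(1+y)G'$, then $|\varrho(G)-\varrho(G')|\le2y$.

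\noindent(ii) If $G$ has condition number $e^{2y}$, then $|\varrho(G)|\le\tanh y$ and $|\varrho(G)-(\log G)_{kk'}|\le3y^2$.
\end{lemma}

\begin{proof}
Both parts use the identity
\[
|\varrho(G)-G_{kk'}|=|\varrho(G)|\,\big|1-\sqrt{G_{kk}G_{k'k'}}\big| .
\]
(i) After a positive diagonal congruence, we may assume that $G'$ has unit diagonal. Write $G-G'=(G')^{1/2}A(G')^{1/2}$ with $\|A\|\le y$. The columns of $(G')^{1/2}$ are unit vectors, so every entry of $G-G'$ is at most $y$ in absolute value. Hence $|G_{kk'}-\varrho(G')|\le y$ and $|\varrho(G)-G_{kk'}|\le y$.

(ii) Scaling $G$ changes neither $\varrho(G)$ nor the off-diagonal entries of $\log G$. So we may assume that the spectrum of $G$ lies in $[e^{-y},e^y]$. The eigenvalues $g_1,g_2$ of the principal submatrix on $\{k,k'\}$ lie in the same interval. Therefore
\[
1-\varrho(G)^2=\frac{g_1g_2}{G_{kk}G_{k'k'}}\ge\frac{4g_1g_2}{(g_1+g_2)^2}\ge\frac1{\cosh^2y},
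\]
and $|\varrho(G)|\le\tanh y\le y$. If $y\ge1$, the second claim follows from $\|\log G\|\le y$. If $y<1$, then
\[
|\varrho(G)-G_{kk'}|\le y(e^y-1)\le2y^2,\qquad
|G_{kk'}-(\log G)_{kk'}|\le\|G-I-\log G\|\le e^y-1-y\le y^2 .\qedhere
\]
\end{proof}

{\small
\begin{thebibliography}{99}
\bibitem{papyan} V.~Papyan, X.~Y.~Han, and D.~L.~Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. \emph{PNAS}, 117(40), 2020.
\bibitem{rangamani} A.~Rangamani, M.~Lindegaard, T.~Galanti, and T.~Poggio. Feature learning in deep classifiers through intermediate neural collapse. \emph{ICML}, 2023.
\bibitem{hesu} H.~He and W.~J.~Su. A law of data separation in deep learning. \emph{PNAS}, 120(36), 2023.
\bibitem{yaras} C.~Yaras, P.~Wang, W.~Hu, Z.~Zhu, L.~Balzano, and Q.~Qu. The law of parsimony in gradient descent for learning deep linear networks. arXiv:2306.01154, 2023.
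\bibitem{wang} P.~Wang, X.~Li, C.~Yaras, Z.~Zhu, L.~Balzano, W.~Hu, and Q.~Qu. Understanding deep representation learning via layerwise feature compression and discrimination. \emph{JMLR}, 26(220), 2025. arXiv:2311.02960.
\bibitem{jacot} A.~Jacot, P.~S\'uken\'ik, Z.~Wang, and M.~Mondelli. Wide neural networks trained with weight decay provably exhibit neural collapse. \emph{ICLR}, 2025. arXiv:2410.04887.
\bibitem{gawade} P.~Gawade, K.~Fischer, G.~Wolf, and E.~Szczurek. A closed form depth-width law for neural collapse in deep linear networks. arXiv:2610.21820, 2026.
\bibitem{dang} H.~Dang, T.~Tran, S.~Osher, H.~Tran-The, N.~Ho, and T.~Nguyen. Neural collapse in deep linear networks: From balanced to imbalanced data. \emph{ICML}, 2023.
\bibitem{sukenik} P.~S\'uken\'ik, M.~Mondelli, and C.~Lampert. Deep neural collapse is provably optimal for the deep unconstrained features model. \emph{NeurIPS}, 2023.
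\bibitem{yang} W.~W.~Yang, A.~M.~Saxe, and P.~E.~Latham. How are linear representations learned? Exact solutions to the dynamics of abstraction. arXiv:2607.08843, 2026.
\bibitem{zangrando} E.~Zangrando, P.~Deidda, S.~Brugiapaglia, N.~Guglielmi, and F.~Tudisco. Provable emergence of deep neural collapse and low-rank bias in $L^2$-regularized nonlinear networks. arXiv:2402.03991.
\bibitem{xu} A.~S.~Xu, C.~Yaras, M.~Asato, Q.~Qu, and L.~Balzano. Emergent low-rank training dynamics in MLPs with smooth activations. arXiv:2602.06208, 2026.
\bibitem{ach} S.~Arora, N.~Cohen, and E.~Hazan. On the optimization of deep networks: Implicit acceleration by overparameterization. \emph{ICML}, 2018.
\bibitem{du} S.~S.~Du, W.~Hu, and J.~D.~Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. \emph{NeurIPS}, 2018.
\bibitem{ji} Z.~Ji and M.~Telgarsky. Gradient descent aligns the layers of deep linear networks. \emph{ICLR}, 2019.
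\bibitem{nguegnang} G.~M.~Nguegnang, H.~Rauhut, and U.~Terstiege. Convergence of gradient descent for learning linear neural networks. \emph{Advances in Continuous and Discrete Models}, 2024.
\bibitem{acgh} S.~Arora, N.~Cohen, N.~Golowich, and W.~Hu. A convergence analysis of gradient descent for deep linear neural networks. \emph{ICLR}, 2019.
\bibitem{wu} L.~Wu, Q.~Wang, and C.~Ma. Global convergence of gradient descent for deep linear residual networks. \emph{NeurIPS}, 2019.
\bibitem{yun} C.~Yun, S.~Krishnan, and H.~Mobahi. A unifying view on implicit bias in training linear neural networks. \emph{ICLR}, 2021.
\bibitem{min} H.~Min, R.~Vidal, and E.~Mallada. On the convergence of gradient flow on multi-layer linear models. \emph{ICML}, 2023.
\bibitem{chatterji} N.~S.~Chatterji and P.~M.~Long. Deep linear networks can benignly overfit when shallow ones do. \emph{JMLR}, 24, 2023.
\bibitem{domine} C.~Domin\'e et al. From lazy to rich: Exact learning dynamics in deep linear networks. \emph{ICLR}, 2025.
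\bibitem{katok} A.~Katok and B.~Hasselblatt. \emph{Introduction to the Modern Theory of Dynamical Systems}. Cambridge University Press, 1995.
\bibitem{bhatia} R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.
\end{thebibliography}
}

\end{document}
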